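# The optimal Komlós–Major–Tusnády rate holds jointly for the marginals of any multivariate i.i.d. sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ i.i.d. vectors with an arbitrary law on $\mathbb R^d$. We couple their $d$ marginal empirical processes with jointly Gaussian bridges of the same covariance, with uniform error of order $\sqrt d\,\log(nd)/\sqrt n$ and an exponential tail. For fixed $d$ this is the optimal one-sample rate of Komlós, Major and Tusnády. The result follows from a general inequality. For independent observations and a finite class $\mathcal F$ whose evaluation determinants of each order $k$ are at most $D^k$ in absolute value, the unnormalized empirical process can be coupled with a Gaussian one with error of order $D\log(n|\mathcal F|)$. This inequality also gives the rate $(\log n)^d/\sqrt n$ for the empirical distribution function of any law on $\mathbb R^d$, with $d$ fixed. For the joint uniform quantile processes, the best exponent valid for all copulas is $1/4$.

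*Keywords:* Strong approximation – Dependent samples – Empirical processes – Discrepancy – Wasserstein costs.

*MSC Classification:* 60F17, 62G30, 60F15, 11K38.

## 1 Introduction

### 1.1 Motivation

Two samples produced by the same experiments are usually dependent. A statistic comparing their laws is then a function of two empirical processes, which must be approximated together. Berthet, Fort and Klein [4] meet this problem in their central limit theorem for Wasserstein costs. Their main tool, in Section 6.1.3 of [4], is a joint Brownian approximation that puts no condition on the dependence. It is derived from the general coupling of Berthet and Mason [5], and its error is $n^{-\xi}$ with $\xi$ close to $1/22$.

For a single sample, Komlós, Major and Tusnády [16] obtained the optimal error $\log n/\sqrt n$. Applying their construction to each sample gives two Brownian bridges, but the pair need not be jointly Gaussian. We ask whether joint Gaussianity has a price in the rate, and we show that it has none.

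One possible route is to approximate the whole multivariate empirical distribution function. For the uniform law on the square, Tusnády [27] obtained $(\log n)^2/\sqrt n$, see also [9]. For an arbitrary law on $\mathbb R^d$, Borisov [8] obtained $n^{-1/(4d-2)}$ up to a logarithm. Rio [24] and Cattaneo and Yu [11] treat general classes under regularity conditions on the law, and [10] gives recent bounds and an account of the literature. For an arbitrary law with $d\ge2$, the bounds in these works lose a power of $n$. Simultaneous coordinatewise couplings of high-dimensional sums are studied in [25]. To our knowledge, the rate $\log n/\sqrt n$ was not known even for two arbitrarily dependent samples. It would not follow from an extension of Tusnády's bound to all laws.

### 1.2 Setting

Let $X_1,\dots,X_n$ be i.i.d. with law $\Pi$ on $\mathbb R^d$. Write $F_a$ for the c.d.f. of the coordinate $X_1^a$, $\mathbb F_{n,a}$ for its empirical version, and
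$$\alpha_n^a(t)=\sqrt n\,(\mathbb F_{n,a}(t)-F_a(t)).$$
We call *marginal bridges* of $\Pi$ a separable, centered, jointly Gaussian family $(\mathbb B^a(t))_{a\le d,\,t\in\mathbb R}$ with
$$\operatorname{cov}(\mathbb B^a(s),\mathbb B^b(t))=\mathbb P(X_1^a\le s,\ X_1^b\le t)-F_a(s)F_b(t).$$

More generally, let $X_1,\dots,X_n$ be independent with values in a measurable space $E$. For a class $\mathcal F$ of bounded measurable functions, put
$$S(f)=\sum_{i=1}^n\big(f(X_i)-\mathbb Ef(X_i)\big),\qquad f\in\mathcal F.$$
A *Gaussian counterpart* of $S$ is a centered Gaussian process $Z$ with the covariance of $S$. Probability spaces are enlarged when needed.

### 1.3 Overview of the paper

**Organization.** Section 2 introduces the quantity that governs the error. The results are in Section 3 and the remaining questions in Section 4. Section 5 contains the probabilistic arguments and Section 6 the deterministic ones.

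**About the assumptions.** Nothing is assumed on the laws. The class $\mathcal F$ enters through its cardinality and the determinant bound of Lovász, Spencer and Vesztergombi [19]. That bound determines hereditary discrepancy up to logarithms [20, 14], and Theorem 3 is an analogue of this fact for Gaussian couplings. Discrepancy was already used by Beck [2] to obtain lower bounds for strong approximations.

**Method.** The $d$ marginals define $d$ unrelated orders on the sample, so there is no common dyadic tree. We replace the tree by matrices that predict the value of each $f$ at a point from its values at other points.

Symmetrization leaves two tasks. The first is to remove a random perturbation from a Gaussian covariance. For this, a fixed point argument makes the contributions of different scales almost orthogonal. The second is to replace random signs by Gaussian variables. We do this for a fixed proportion of the points at a time, with a bounded subexponential error. Hypercontractivity then lets these $O(\log n)$ errors add up as if they were independent.

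Treating a fixed proportion of points at a time is classical in discrepancy theory, see Bohus [6] for several permutations. Building a transport from an integration by parts identity follows [18, 7], and Stein's method was brought to the Hungarian problem by Chatterjee [12].

## 2 Notation and assumption

### 2.1 Notation

The letters $c,C$ denote positive absolute constants, which may change from line to line. Subscripts indicate dependence on a parameter. We write $|\cdot|$ for the Euclidean norm, the cardinality of a set or the mass of a measure. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$, and $\|\cdot\|_p$ is the $L^p$ norm. A *positive* matrix is a symmetric positive semidefinite one. The vectors $e_x$ form the standard basis of $\mathbb R^A$.

For a random variable $\xi$ and $L\ge1$, let $\|\xi\|_{[L]}$ be the infimum of the $a>0$ such that
$$\mathbb Ee^{\lambda\xi}\le e^{\lambda^2a^2L}\qquad\text{for }|\lambda|\le1/a.$$
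Convexity of the exponential gives the triangle inequality, and Fatou's lemma extends it to series. Moreover $\mathbb E|\xi|\le2e^L\|\xi\|_{[L]}$, and $\|\xi\|_{[L]}\le\sqrt j\,\|\xi\|_{[jL]}$ for $j\ge1$.

### 2.2 Assumption

Define
$$D_k(\mathcal F)=\sup\Big\{\big|\det(f_i(x_j))_{i,j\le l}\big|^{1/l}:\ l\le k,\ f_i\in\mathcal F,\ x_j\in E\Big\},$$
$$\Delta_n(\mathcal F)=\sum_{j\ge0}(j+1)2^{-j/2}D_{2^jn}(\mathcal F).$$
Thus $D_n\le\Delta_n\le12\sup_kD_k$ and $\Delta_{2^jn}\le2^{j/2}\Delta_n$. The following bounds are proved in Section 6.2.

**Lemma 1.**

(a) *$D_k(\mathcal F_1\cup\dots\cup\mathcal F_d)\le\sqrt{ed}\,\max_aD_k(\mathcal F_a)$.*

(b) *The indicators of the orthants $(-\infty,t]\subset\mathbb R^d$ satisfy $D_k\le(1+\log_2k)^{d-1}$.*

(c) *The functions $(x,x')\mapsto f(x)-f(x')$, $f\in\mathcal F$, satisfy $D_k\le2D_k(\mathcal F)$.*

Most of the proof takes place on a fixed sample, after normalization.

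**Condition (D).** *$A$ is a finite set, $\mathcal F$ is a finite nonempty family of vectors in $\mathbb R^A$, and every minor of the matrix $(f(x))_{f\in\mathcal F,\,x\in A}$ has absolute value at most $1$.*

This condition implies $|f|_\infty\le1$. It is inherited by the restrictions $f_B$ to any $B\subset A$.

### 2.3 Classical tools

We use Brouwer's theorem and the minimax theorem. The latter is applied to continuous functions that are convex in one variable and affine in the other, the second ranging over a compact convex set. We also use the following facts.

**(T1)** For a standard Gaussian vector $\gamma$, a Lipschitz function $V$ and $p\ge2$, we have $\|V(\gamma)-\mathbb EV(\gamma)\|_p\le C\sqrt p\,\||\nabla V(\gamma)|\|_p$ [23].

**(T2)** If $\gamma,\gamma'$ are jointly Gaussian standard vectors with cross covariance $rI$, $0\le r\le1$, then $\mathbb E|\phi(\gamma)\phi'(\gamma')|\le\|\phi(\gamma)\|_{1+r}\|\phi'(\gamma')\|_{1+r}$ for all measurable $\phi,\phi'$ [21].

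**(T3)** (Cotlar–Stein lemma.) If finitely many matrices satisfy $\|T_k^\top T_l\|+\|T_kT_l^\top\|\le C2^{-c|k-l|}$, then $\|\sum_kT_k\|\le C'$, where $C'$ depends only on $c$ and $C$.

**(T4)** Let $(\mu_t)$ be a weakly continuous curve of laws on $\mathbb R^m$, indexed by a bounded interval. Suppose that $\partial_t\mu_t+\operatorname{div}(w_t\mu_t)=0$ weakly and $\iint|w_t|^2d\mu_t\,dt<\infty$. Then some random absolutely continuous path has marginals $\mu_t$ and solves $\dot y_t=w_t(y_t)$ [1, Theorem 8.2.1].

**(T5)** (Restricted invertibility [3, 26].) A nonzero $m\times m$ matrix $H$ has a set of at least $\lfloor\|H\|_{HS}^2/(4\|H\|^2)\rfloor$ columns such that $|Hy|^2\ge\|H\|_{HS}^2|y|^2/(4m)$ for all $y$ supported on that set.

## 3 Statement of the results

Throughout this section $n\ge2$. Each coupling satisfies its tail bound for all $z\ge0$ at once.

### 3.1 Dependent samples

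**Theorem 2.** *For every $d\ge1$ and every law $\Pi$ on $\mathbb R^d$, an i.i.d. sample of size $n$ can be coupled with marginal bridges of $\Pi$ so that*
$$\mathbb P\Big(\max_{a\le d}\sup_{t\in\mathbb R}|\alpha_n^a(t)-\mathbb B^a(t)|>C\sqrt d\ \frac{\log(nd)+z}{\sqrt n}\Big)\le e^{-z}.$$

If one marginal is continuous, that marginal alone forces an error of at least $c\log n/\sqrt n$ with probability tending to one [16, 13]. For fixed $d$, Theorem 2 therefore gives the exact order for every such $\Pi$.

### 3.2 A general coupling inequality

**Theorem 3.** *Let $X_1,\dots,X_n$ be independent and let $\mathcal F$ be a finite class of bounded measurable functions. The sample can be coupled with a Gaussian counterpart $Z$ of $S$ so that*
$$\|S(f)-Z(f)\|_{[\log(en)]}\le C\Delta_n(\mathcal F)\qquad\text{for every }f\in\mathcal F.\tag{1}$$
*In particular,*
$$\mathbb P\Big(\max_{f\in\mathcal F}|S(f)-Z(f)|>C\Delta_n(\mathcal F)\big(\log(n|\mathcal F|)+z\big)\Big)\le e^{-z}.\tag{2}$$

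Half-lines have $D_k=1$, so the logarithm in (2) cannot be reduced in general. The determinant in Theorem 3 and the factor $\sqrt d$ in Theorem 2 are also needed.

**Proposition 4.**

(a) *Suppose that the functions of $\mathcal F$ have a common zero. Then there are independent $X_1,\dots,X_n$ for which every coupling satisfies $\mathbb P(\max_f|S(f)-Z(f)|\ge D_n/9)\ge1/2$.*

(b) *If $d$ is a power of two and $2\le d\le n$, there is a law $\Pi$ for which every coupling satisfies $\mathbb E\max_a\sup_t|\alpha_n^a(t)-\mathbb B^a(t)|\ge c\sqrt{d/n}$.*

### 3.3 Consequences

**Corollary 5.** *Let $\Pi$ be any law on $\mathbb R^d$, with c.d.f. $F$, and let $\mathbb F_n$ be the empirical c.d.f. of an i.i.d. sample.*

(a) *There is a coupling with a $\Pi$-Brownian bridge $\mathbb B$ such that*
$$\mathbb P\Big(\sup_{t\in\mathbb R^d}\big|\sqrt n(\mathbb F_n-F)(t)-\mathbb B(t)\big|>C_d\frac{(\log n)^{d-1}(\log n+z)}{\sqrt n}\Big)\le e^{-z}.$$

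(b) *There is a coupling with independent copies $(\mathbb B_i^a)_{a\le d}$, $i\le n$, of the marginal bridges such that*
$$\mathbb P\Big(\max_{k\le n,\ a\le d}\sup_t\Big|\sqrt k\,\alpha_k^a(t)-\sum_{i\le k}\mathbb B_i^a(t)\Big|>C\sqrt d\,(\log n)(\log(nd)+z)\Big)\le e^{-z}.$$

The approximation in [4] is stated for quantile processes, and is reduced there to uniform marginals by a one-sample argument. For uniform marginals, put $\beta_n^a(u)=\sqrt n(\mathbb F_{n,a}^{-1}(u)-u)$. For these processes, dependence does affect the rate.

**Corollary 6.** *Fix $d$ and a law $\Pi$ with uniform marginals on $[0,1]$. An i.i.d. sequence can be coupled with a sequence of marginal bridges $(\mathbb B_n^a)_{a\le d}$ so that*
$$\max_a\sup_{0<u<1}|\beta_n^a(u)-\mathbb B_n^a(u)|=O\big(n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}\big)\quad a.s.$$
*If $\Pi$ is the law of $(U,\ U+\frac12\bmod1)$ with $U$ uniform, no coupling makes the left side $o_{\mathbb P}(n^{-1/4})$.*

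Finally, let $W_c$ be the optimal transport cost for a Lipschitz function $c$ on $[0,1]^2$ with the measure property of [4]. This means that $\mu=-\partial_x\partial_yc$ is a nonnegative measure. For bounded measurable $\phi,\phi'$ put
$$w_c(\phi,\phi')=c(1,1)-\int_0^1\phi(s)\,\partial_xc(s,1)\,ds-\int_0^1\phi'(t)\,\partial_yc(1,t)\,dt-\iint\min(\phi(s),\phi'(t))\,d\mu.$$

**Corollary 7.** *For such a cost and every law $\Pi$ on $[0,1]^2$, the coupling of Theorem 2 satisfies, with probability at least $1-e^{-z}$,*
$$\Big|W_c(\mathbb F_{n,1},\mathbb F_{n,2})-w_c\Big(F_1+\frac{\mathbb B^1}{\sqrt n},\,F_2+\frac{\mathbb B^2}{\sqrt n}\Big)\Big|\le C_c\,\frac{\log n+z}{n}.$$

The marginals here may have atoms or gaps, and they may coincide.

## 4 Conclusion

A fixed number of arbitrarily dependent samples can be approximated jointly at the optimal one-sample rate. More generally, the error for a finite class is at most one logarithm times the determinant bound $\Delta_n$.

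Three questions remain. The factors $\sqrt d$ and $\log n$ are each necessary, but we do not know whether their product is. We do not prove that the powers of the logarithm in Corollary 5 are optimal, apart from (a) with $d=1$. Lastly, our coupling relies on a fixed point theorem, and an explicit construction would be of interest.

## 5 Proofs

### 5.1 Proof of Theorem 3

Condition (D) is assumed in Steps 1 to 4.

#### Step 1: Smoothing matrices

The next two lemmas are proved in Section 6.1.

**Lemma 8.** *There are $J\le C\log(e|A|)$ and $A\times A$ matrices $U_0=I,U_1,\dots,U_J=0$ such that, for each $f\in\mathcal F$, the matrix*
$$T(f)=\sum_{k<J}\operatorname{diag}\big((U_k-U_{k+1})f\big)\,\frac{U_k+U_{k+1}}2$$
*satisfies $\|T(f)\|\le C$ and $\|T(f)\|_{HS}^2\le CJ$.*

Put $\ell_1=2^{20}$ and $\ell_{j+1}=\ell_j^{5/4}$.

**Lemma 9.** *If $A$ is nonempty, it has a subset $B$ with $|B|\ge|A|/44$ and the following properties.*

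(a) *Some $B\times(A\setminus B)$ matrix $P$ satisfies $\|P\|\le4$ and $|f_B-Pf_{A\setminus B}|\le8$ for all $f\in\mathcal F$.*

(b) *For each $j\ge1$ there is a $B\times B$ matrix $U_j$ whose rows have squared norm at most $2e^6/\ell_j$ and such that, for all $f\in\mathcal F$,*
$$\|U_j\|\le C,\qquad|f_B-U_jf_B|_\infty\le C,\qquad|f_B-U_jf_B|^2\le C\ell_j^{6/5}.$$

#### Step 2: Random Gaussian variances

**Lemma 10.** *Let $\eta\in\{-1,1\}^A$ be random, with $\mathbb Ee^{\langle a,\eta\rangle}\le e^{|a|^2}$ for all $a\in\mathbb R^A$. There are vectors $Y_0,Y_1$ whose laws given $\eta$ are $\mathcal N(0,I)$ and $\mathcal N(0,I+\operatorname{diag}\eta)$, and such that*
$$\|\langle f,Y_1-Y_0\rangle\|_{[\log(e|A|)]}\le C,\qquad f\in\mathcal F.$$

**Proof.** With the matrices of Lemma 8, put
$$H=\sum_{k<J}(U_k-U_{k+1})^\top\operatorname{diag}(\eta)\,\frac{U_k+U_{k+1}}2 .$$
By telescoping, $H+H^\top=\operatorname{diag}\eta$. Also $H^\top f=T(f)^\top\eta$.

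Given $\eta$, start from a standard Gaussian $Y_0$ and solve
$$\dot Y_t=H(I+t\operatorname{diag}\eta)^{-1}Y_t,\qquad0\le t<1.$$
The covariance of $Y_t$ is $I+t\operatorname{diag}\eta$, since both matrices solve the same linear differential equation. Hence, for any vector $b$, the standard deviation of $\langle b,\dot Y_t\rangle$ is at most $|H^\top b|(1-t)^{-1/2}$. So $Y_t$ has an $L^2$ limit $Y_1$, and $\langle f,Y_1-Y_0\rangle$ is a centered Gaussian variable with standard deviation at most $2|T(f)^\top\eta|$.

Now integrate over $\eta$. With an independent standard Gaussian $\gamma$,
$$\mathbb Ee^{\lambda\langle f,Y_1-Y_0\rangle}\le\mathbb Ee^{2\lambda^2|T(f)^\top\eta|^2}=\mathbb Ee^{2\lambda\langle\eta,T(f)\gamma\rangle}\le\mathbb Ee^{4\lambda^2|T(f)\gamma|^2}\le e^{8\lambda^2\|T(f)\|_{HS}^2},$$
provided that $4|\lambda|\,\|T(f)\|\le1$. ∎

#### Step 3: Signs with a Gaussian component

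Put $\sigma=1/16$. A Rademacher vector has independent uniform $\pm1$ coordinates.

**Lemma 11.** *Let $B$ be as in Lemma 9. Let $\varepsilon$ and $\gamma$ be independent Rademacher and standard Gaussian vectors in $\mathbb R^B$. Then $Y_0=\varepsilon+\sigma\gamma$ can be coupled with $Y_1\sim\mathcal N(0,(1+\sigma^2)I)$ so that*
$$\|\langle f_B,Y_1-Y_0\rangle\|_p\le Cp,\qquad p\ge2,\quad f\in\mathcal F.$$

**Proof.** *1. An interpolation.* For $t\in[0,\pi/2]$ let $s_t^2=\sigma^2+\sin^2t$ and $Y(t)=\varepsilon\cos t+s_t\gamma$. Each coordinate has density $(\varphi_{t,+}+\varphi_{t,-})/2$, where $\varphi_{t,\pm}$ is the density of $\mathcal N(\pm\cos t,s_t^2)$. The moments of orders $0$ to $3$ of this mixture do not depend on $t$. Thus $\partial_t\varphi_{t,+}$ and $-\partial_t\varphi_{t,-}$ have the same moments of these orders.

Let $b_t$ be a function with these four moments, chosen as a linear combination of four fixed smooth functions supported in $[-1,1]$. Define
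$$\chi_{t,\pm}(h)=\frac{\partial_t\varphi_{t,\pm}\mp b_t}{\varphi_{t,\pm}}\,(\pm\cos t+s_th).$$
The terms $\mp b_t$ cancel in the mixture. So, for smooth compactly supported $\Psi$,
$$\frac d{dt}\mathbb E\Psi(Y(t))=\sum_{x\in B}\mathbb E\big[\chi_{t,\varepsilon_x}(\gamma_x)\Psi(Y(t))\big].\tag{3}$$

Each $\chi=\chi_{t,\pm}$ is a polynomial of degree at most two plus a smooth compactly supported function. Its derivatives of orders $2,3,4$ are bounded uniformly in $t$. By the choice of $b_t$, we have $\mathbb E[\chi(N)N^i]=0$ for $i\le3$, where $N\sim\mathcal N(0,1)$.

For $0\le v\le1$ put
$$\chi(h,v)=\mathbb E\chi(h+\sqrt{1-v}\,N),\qquad\psi=\partial_h\chi.$$
Then $\chi(h,1)=\chi(h)$ and $\partial_v\chi=-\frac12\partial_h\psi$. Moreover $\partial_h^i\chi(0,0)=0$ for $i\le3$. Using Taylor's formula for the last bound, we get
$$\mathbb E\psi(\sqrt vN,v)=0,\qquad|\partial_h^2\psi|\le C,\qquad|\partial_h\psi(h,v)|\le C\min(1,h^2+v).\tag{4}$$

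*2. A velocity field.* Let $J\ge1$ be the first index with $\ell_J\ge|B|$. Use the matrices of Lemma 9(b) for $1\le j<J$, and set $U_0=I$, $\ell_0=1$ and $U_J=0$. The zero matrix satisfies the bounds of Lemma 9(b) at index $J$. Hence, for $0\le j<J$, the vectors $a_j=(U_j-U_{j+1})f_B$ satisfy
$$|a_j|_\infty\le C,\qquad|a_j|\le C\ell_{j+1}^{3/5}\le C\ell_j^{3/4}.\tag{5}$$

For $j<J$ and $\theta\in[0,1]$, let $u_x$ be row $x$ of $U=(1-\theta)U_j+\theta U_{j+1}$, and let $d_x$ be row $x$ of $U_j-U_{j+1}$. Put $h_x=\langle u_x,\gamma\rangle$ and $v_x=|u_x|^2$, so that $v_x\le\min(1,C/\ell_j)$. Then
$$-\frac d{d\theta}\chi(h_x,v_x)=\psi(h_x,v_x)\langle d_x,\gamma\rangle-\partial_h\psi(h_x,v_x)\langle u_x,d_x\rangle .$$
Integrated over $\theta$ and summed over $j$, the left side gives $\chi(\gamma_x,1)-\chi(0,0)=\chi(\gamma_x)$. Insert this identity in (3) and integrate by parts in $\gamma$. We obtain
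$$\frac d{dt}\mathbb E\Psi(Y(t))=\mathbb E\langle W_t,\nabla\Psi(Y(t))\rangle,\qquad W_t=s_t\sum_{j<J}\int_0^1\sum_{x\in B}\psi_{t,\varepsilon_x}(h_x,v_x)\,d_x\;d\theta.$$

*3. Its size in the direction $f$.* Fix $t,j,\theta$ and condition on $\varepsilon$. By (4), the variable $V=\sum_xa_j(x)\psi_{t,\varepsilon_x}(h_x,v_x)$ is centered. Since $\|U\|\le C$, its gradient in $\gamma$ has norm at most $CQ$, where
$$Q=\Big(\sum_xa_j(x)^2\,\big(\partial_h\psi_{t,\varepsilon_x}(h_x,v_x)\big)^2\Big)^{1/2}.$$
We bound $Q$ in three ways, using (4) and (5).

- Pointwise, $Q\le C|a_j|\le C\ell_j^{3/4}$.
- By Minkowski's inequality, $\|Q\|_p\le C|a_j|\,p/\ell_j\le Cp\,\ell_j^{-1/4}$.
- The function $Q$ is $C$-Lipschitz in $\gamma$, because $|a_j|_\infty$, $\partial_h^2\psi$ and $\|U\|$ are bounded. The previous bound gives $\mathbb EQ\le C$, so (T1) gives $\|Q\|_p\le C\sqrt p$.

Applying (T1) to $V$ now yields
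$$\|\langle f_B,W_t\rangle\|_p\le C\sqrt p\,\sum_j\min\big(\ell_j^{3/4},\ \sqrt p,\ p\,\ell_j^{-1/4}\big)\le Cp.$$
Indeed, the terms with $\ell_j\le p^{2/3}$ or $\ell_j\ge p^2$ are dominated by geometric series with sum $C\sqrt p$, and at most six indices lie in between.

Apply (T4) to the laws of $Y(t)$, with $w_t(y)=\mathbb E[W_t\mid Y(t)=y]$. By the inequalities of Minkowski and Jensen, the endpoints of the resulting path form the required coupling. ∎

#### Step 4: Signs alone

**Lemma 12.** *A Rademacher vector $\varepsilon\in\mathbb R^A$ can be coupled with a standard Gaussian vector $G$ so that $\|\langle f,\varepsilon-G\rangle\|_{[\log(e|A|)]}\le C$ for all $f\in\mathcal F$.*

**Proof.** Put $\beta=1/4$ and $\bar\beta=\sqrt{1-\beta^2}$. Repeatedly removing the set given by Lemma 9 exhausts $A$ in $k\le C\log(e|A|)$ steps.

By induction on $k$, we couple $\varepsilon$ with two standard Gaussian vectors $g,\zeta$, independent of each other, so that $\xi=\langle f,\varepsilon-\beta g-\bar\beta\zeta\rangle$ satisfies
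$$\big\|\mathbb E[e^{\lambda\xi}\mid g]\big\|_2\le e^{C_0\lambda^2k},\qquad|\lambda|\le c_0,\quad f\in\mathcal F.\tag{6}$$
Here $c_0,C_0$ are absolute constants. The lemma follows with $G=\beta g+\bar\beta\zeta$. The case $A=\emptyset$ is trivial.

*1. Construction.* Take $B$ and $P$ from Lemma 9, and let $A'=A\setminus B$. Let $(\varepsilon',g',\zeta')$ be the coupling on $A'$, with error $\xi'$. Each of the following draws uses fresh independent randomness.

Since $\sigma\|P\|\le\beta$, we can draw $(\gamma,g^\perp)$ given $g'$ so that
$$\beta g'=\sigma P^\top\gamma+g^\perp,$$
where $\gamma\sim\mathcal N(0,I_B)$ and $g^\perp\sim\mathcal N(0,\beta^2I-\sigma^2P^\top P)$ are independent.

Draw new signs $\varepsilon_B$, put $Y_0=\varepsilon_B+\sigma\gamma$, and draw $Y_1$ given $Y_0$ according to Lemma 11. Given $Y_1$, draw $(\gamma',g_B,\zeta_B)$ from the law of three independent standard Gaussian vectors conditioned on
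$$Y_1=\sigma\gamma'+\beta g_B+\bar\beta\zeta_B .$$
Finally define $g_{A'}$ by $\beta g_{A'}=\sigma P^\top\gamma'+g^\perp$.

The vectors $\zeta',g^\perp,\gamma',g_B,\zeta_B$ are independent. Hence $g=(g_{A'},g_B)$ and $\zeta=(\zeta',\zeta_B)$ are independent standard Gaussian vectors. Also $\varepsilon=(\varepsilon',\varepsilon_B)$ is a Rademacher vector.

*2. The new error.* With $b=f_B-Pf_{A'}$, we have $\xi=\xi'+\xi_1+\xi_2$, where
$$\xi_1=\langle f_B,Y_0-Y_1\rangle-\sigma\langle b,\gamma\rangle,\qquad\xi_2=\sigma\langle b,\gamma'\rangle .$$
These two variables are centered, independent of $g^\perp$, and have $L^p$ norms at most $Cp$. Therefore $\|e^{\lambda\xi_i}\|_6\le e^{C_0\lambda^2/2}$ for $|\lambda|\le c_0$. This fixes $c_0$ and $C_0$.

*3. Decoupling.* Put $\phi(g')=\mathbb E[e^{\lambda\xi'}\mid g']$. Given $g'$, the new variables are independent of $\xi'$. So for measurable $\Phi\ge0$,
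$$\mathbb E[e^{\lambda\xi}\Phi(g)]=\mathbb E\big[\,\phi(g')e^{\lambda\xi_1}\cdot e^{\lambda\xi_2}\Phi(g)\,\big].\tag{7}$$

Condition on $g^\perp$. The first factor is then a function of $(\gamma,\varepsilon_B,Y_1)$ and the second a function of $(\gamma',g_B)$. These are linked by the Markov chain
$$(\gamma,\varepsilon_B,Y_1)\ \to\ Y_1\ \to\ \sigma\gamma'+\beta g_B\ \to\ (\gamma',g_B).$$
The two middle vectors are jointly Gaussian, with correlation $\sqrt{(\sigma^2+\beta^2)/(1+\sigma^2)}\le1/2$. By (T2) and Jensen's inequality, the conditional expectation of the product is at most the product of the conditional $L^{3/2}$ norms.

Apply Hölder's inequality with $\frac23=\frac12+\frac16$ to each factor, and then the Cauchy–Schwarz inequality in $g^\perp$. This bounds (7) by $e^{C_0\lambda^2}\|\phi(g')\|_2\|\Phi(g)\|_2$. Duality and the induction hypothesis give (6). ∎

#### Step 5: Conclusion

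Assume first that each $X_i$ takes finitely many values. Lemmas 10 and 12 are applied conditionally on a sample. The set $A$ is the index set of that sample, and the class is divided by $D_{|A|}$.

*1. Duplication.* Start from a sample $X^{(0)}$ of $N$ independent variables. Build $X^{(j)}$ from $X^{(j-1)}$ by pairing each variable with a fresh independent copy. A fresh fair sign decides the order in each pair, the old variable coming first when the sign is $+1$.

The sample $X^{(j)}$ consists of $2^jN$ independent variables, and it is independent of the vector $\varepsilon^{(j)}$ of these signs. Let $\eta^{(j)}$ equal $+1$ at the old variables and $-1$ at the new ones. Given $X^{(j)}$, it satisfies the hypothesis of Lemma 10.

*2. Removing an empirical covariance.* Put $\Sigma_j(f,f')=2^{-j}\sum_{x\in X^{(j)}}f(x)f'(x)$. Then
$$\Sigma_{j-1}(f,f')=2^{-j}\sum_{x\in X^{(j)}}(1+\eta_x^{(j)})f(x)f'(x).$$
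Given all the samples and signs, glue the couplings of Lemma 10 into a chain of vectors $G^{(j)}\sim\mathcal N(0,\Sigma_j)$. Unconditionally,
$$\|G^{(j)}(f)-G^{(j-1)}(f)\|_{[\log(eN)]}\le C\,2^{-j/2}\sqrt{j+1}\;D_{2^jN}.$$
Thus $G^{(j)}$ converges almost surely to a limit $G^{(\infty)}$, and
$$\|G^{(0)}(f)-G^{(\infty)}(f)\|_{[\log(eN)]}\le C\Delta_N.\tag{8}$$
By the law of large numbers, $\Sigma_j\to\mathbb E\Sigma_0$ in probability. Conditional characteristic functions then show that $G^{(\infty)}$ has law $\mathcal N(0,\mathbb E\Sigma_0)$ and is independent of $X^{(0)}$.

*3. Symmetrization.* Apply the duplication to $X_1,\dots,X_n$. Put
$$S_j(f)=2^{-j}\sum_{x\in X^{(j)}}f(x)-\sum_{i\le n}\mathbb Ef(X_i),\qquad R_j(f)=\sum_{(x,x')}\varepsilon^{(j)}_{x,x'}\big(f(x)-f(x')\big),$$
where the last sum runs over the $2^{j-1}n$ pairs of $X^{(j)}$. Then $S_{j-1}-S_j=2^{-j}R_j$ and $S_j\to0$ in $L^2$. Hence $S=\sum_{j\ge1}2^{-j}R_j$.

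Regard the pairs as independent observations, with the class of Lemma 1(c). Given $X^{(j)}$, Lemma 12 couples $R_j$ with a Gaussian vector whose covariance is the matrix $\Sigma_0$ of these observations. Glue this coupling to (8). We obtain a kernel that draws a vector $Z_j$ from $(X^{(j)},\varepsilon^{(j)})$. This vector is centered Gaussian, independent of $X^{(j)}$, has covariance $2^j\operatorname{cov}(S)$, and satisfies
$$\|R_j(f)-Z_j(f)\|_{[\log(en)]}\le C\sqrt j\,\Delta_{2^{j-1}n}\le C\sqrt j\,2^{j/2}\Delta_n.$$

Use these kernels with independent auxiliary randomness. Given $X^{(j)}$, the vector $Z_j$ is independent of $(Z_i)_{i>j}$ and its law does not depend on $X^{(j)}$. So the $Z_j$ are independent. Their sum $Z=\sum_j2^{-j}Z_j$ is a Gaussian counterpart of $S$, and (1) follows from the triangle inequality.

*4. General laws.* The law of the bounded vector $(f(X_i))_{f\in\mathcal F}$ is a weak limit of finitely supported laws on its range. The corresponding joint laws of $(S,Z)$ are tight, and their covariances converge. By Fatou's lemma, (1) holds for any limit point. It remains to draw $Z$ given $S$ from such a limit law.

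Finally, (2) follows from (1) by Markov's inequality and a union bound. ∎

### 5.2 Proof of Theorem 2 and Corollary 5

We may write $X_i^a=F_a^{-1}(U_i^a)$, where the vectors $U_i$ are i.i.d. with uniform marginals. Since $X_i^a\le t$ if and only if $U_i^a\le F_a(t)$, it is enough to treat uniform marginals.

For Theorem 2, take $\mathcal F=\{\mathbf 1_{x^a\le j/n}:a\le d,\ 0\le j\le n\}$. Lemma 1 gives $D_k\le\sqrt{ed}$ for all $k$, so (2) is the desired bound on the grid. Extend $Z/\sqrt n$ to marginal bridges using their conditional law given the grid values.

On each of the $nd$ grid intervals, the oscillation of $\sqrt n\,\alpha_n^a$ is at most one plus a binomial $(n,1/n)$ variable. By Brownian scaling, the oscillation of $\sqrt n\,\mathbb B^a$ is at most that of a Brownian motion on $[0,1]$ plus the absolute value of a standard Gaussian variable. Both oscillations have exponential moments bounded by an absolute constant. A union bound completes the proof.

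For Corollary 5(a), take the orthants with corners in $\{0,1/n,\dots,1\}^d$. Lemma 1(b) gives $\Delta_n\le C_d(\log n)^{d-1}$. On a grid cell, the oscillation of the unnormalized empirical process is at most $d$ plus a sum of $d$ binomial $(n,1/n)$ variables. Also
$$n\,\mathbb E(\mathbb B(s)-\mathbb B(t))^2\le n\sum_a|s^a-t^a|.$$
By Dudley's entropy bound and Gaussian concentration, the oscillation of $\sqrt n\,\mathbb B$ on a cell has an exponential moment bounded by $C_d$. A union bound again concludes.

For Corollary 5(b), apply Theorem 3 to the independent variables $(i,X_i)$ and the functions $\mathbf 1_{i\le k}\mathbf 1_{x^a\le j/n}$. These form $d$ classes of planar orthants, so $\Delta_n\le C\sqrt d\log n$. The Gaussian counterpart has the law of $\sum_{i\le k}\mathbb B_i^a(j/n)$. The oscillation bounds used for Theorem 2 hold for each $k\le n$, and the union bound now also runs over $k$. ∎

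### 5.3 Proof of Proposition 4

(a) We may assume $D_n>0$. Choose $H=(f_i(x_j))_{i,j\le k}$ with $k\le n$ and $\delta=|\det H|^{1/k}\ge8D_n/9$. Let $x_0$ be the common zero. Take $X_j$ uniform on $\{x_0,x_j\}$ for $j\le k$, and $X_j=x_0$ otherwise.

On $f_1,\dots,f_k$ we have $S=H\varepsilon/2$ and $Z=H\gamma/2$, with $\varepsilon$ Rademacher and $\gamma$ standard Gaussian. The density of $H\gamma$ is at most $(2\pi)^{-k/2}\delta^{-k}$. The probability that $H\gamma$ lies within sup-distance $\delta/4$ of one of the $2^k$ possible values of $H\varepsilon$ is therefore at most $(2\pi)^{-k/2}<1/2$.

(b) Let $\Pi$ be uniform on the columns of a $d\times d$ Hadamard matrix $H$, and let $N\in\mathbb Z^d$ count the occurrences of each column. Then $\sqrt n\,(\alpha_n^a(0))_a=-H(N-\mathbb EN)/2$. Likewise $\sqrt n\,(\mathbb B^a(0))_a=-H(G-\mathbb EN)/2$, where $G$ is Gaussian with the mean and covariance of $N$. We have
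$$|H(N-G)|_\infty\ge|N-G|\ge d^{-1/2}\sum_j\operatorname{dist}(G_j,\mathbb Z).$$
Each $G_j$ has variance at least $1/2$, so each term of the sum has expectation at least $c$. ∎

### 5.4 Proof of Corollaries 6 and 7

For each $n$, apply Theorem 2 to the first $n$ observations with $z=2\log n$, and change the sign of the bridges. Kiefer's theorem [15] states that
$$\sup_u|\alpha_n^a(u)+\beta_n^a(u)|=O\big(n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}\big)\quad a.s.$$
With the Borel–Cantelli lemma, this proves the upper bound in Corollary 6.

For the lower bound, let $V=U+\frac12\bmod1$ and $n=4k$. Any marginal bridges satisfy $\mathbb B^2(\frac14)-\mathbb B^1(\frac34)+\mathbb B^1(\frac12)=0$. The same combination of the quantile processes equals
$$\sqrt n\,\big(V_{(k)}-U_{(3k)}+U_{(2k)}\big).\tag{9}$$

Let $N$ be the number of $U_i$ below $1/2$. The event $\sqrt n\le N-2k\le2\sqrt n$ has probability bounded away from zero for large $n$. On this event, $V_{(k)}$ and $U_{(3k)}$ are determined by the $U_i$ above $1/2$. Given those observations, $2U_{(2k)}$ has the beta law with parameters $(2k,N-2k+1)$. This law is log-concave with variance of order $n^{-3/2}$, so its density is at most $Cn^{3/4}$. Hence (9) exceeds $cn^{-1/4}$ in absolute value with probability bounded away from zero. This proves Corollary 6.

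For Corollary 7, write
$$c(x,y)=c(x,1)+c(1,y)-c(1,1)-\mu([x,1]\times[y,1]).$$
A joint c.d.f. with marginals $F_1,F_2$ is at most $\min(F_1(s),F_2(t))$, and the quantile coupling attains this bound. Taking expectations shows that $W_c=w_c$ on pairs of c.d.f. The functional $w_c$ is Lipschitz for the uniform norm, so Theorem 2 applies. ∎

## 6 Appendix

### 6.1 Proof of auxiliary results

Condition (D) holds throughout this section. On positive matrices, the function $\Xi\mapsto\log\det(I+\Xi)$ is concave, subadditive and at most $\operatorname{tr}\Xi$. For a finite measure $\rho$ on $\mathcal F$, put $\Gamma_\rho=\int ff^\top d\rho(f)$.

#### 6.1.1 Determinants and prediction

**Lemma 13.** *Let $m=|A|$.*

(a) *$\log\det(I+\Gamma_\rho)\le2\sqrt{m|\rho|}\le m+|\rho|$.*

(b) *For each $s>0$ there is a positive matrix $K$ with $\log\det(I+K)\le s$ and $f^\top(I+K)^{-1}f\le4m/s$ for all $f\in\mathcal F$.*

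**Proof.** By the Cauchy–Binet formula and (D), a principal minor of order $k$ of $\Gamma_\rho$ is at most $|\rho|^k/k!$. Hence
$$\det(I+\Gamma_\rho)\le\sum_k\frac{(m|\rho|)^k}{(k!)^2}\le e^{2\sqrt{m|\rho|}}.$$

Part (b) is the optimal design argument of Kiefer and Wolfowitz [17]. Let $K=\Gamma_\rho$ maximize $\log\det(I+\Gamma_\rho)$ under the constraint $|\rho|=t$, where $t=s^2/(4m)$. By (a), the maximum is at most $s$. Differentiating in the direction $t\delta_f-\rho$ gives
$$t\,f^\top(I+K)^{-1}f\le\operatorname{tr}\big(K(I+K)^{-1}\big)\le\log\det(I+K)\le s.\qquad∎$$

Put $\kappa=2e^6$. Fix a positive matrix $\Xi$ and a finite measure $\rho$. We say that $u\in\mathbb R^A$ *represents $x$ at level $\omega$*, relative to $(\Xi,\rho)$, if $r=e_x-u$ satisfies
$$|u|^2+r^\top\Xi r\le\kappa\omega,\qquad r^\top\Gamma_\rho r\le\kappa,\qquad\max_{f\in\mathcal F}\langle r,f\rangle^2\le\kappa.\tag{10}$$

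**Lemma 14.** *Let $A_0\subset A$ be totally ordered, with nondecreasing weights $\omega_x\in(0,1]$. Suppose that no $x\in A_0$ is represented at level $\omega_x$ by a vector supported on its predecessors in $A_0$. Then*
$$\sum_{x\in A_0}\omega_x\le|\rho|+\operatorname{tr}\Xi.$$
*If the weights are all equal, $\operatorname{tr}\Xi$ can be replaced by $\log\det(I+\Xi)$.*

**Proof.** By the minimax theorem, each $x\in A_0$ has a probability measure $\nu_x$ on $\mathcal F$ such that
$$\frac{|u|^2}{\omega_x}+r^\top Q_xr\ge\kappa,\qquad\text{where }Q_x=\frac\Xi{\omega_x}+\Gamma_\rho+\Gamma_{\nu_x},\tag{11}$$
for every $u$ supported on the predecessors of $x$.

Form a random set $A_*$ by keeping each $x\in A_0$ independently with probability $\omega_x$. Let $V_x$ be the minimum of $|u|^2+r^\top Q_xr$ over the $u$ supported on the predecessors of $x$ that belong to $A_*$. It is independent of the event $\{x\in A_*\}$.

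We claim that $\Omega=\{V_x<\kappa/2\}$ has probability less than $1/2$. Suppose otherwise. Let $u$ be the random minimizer and $\bar u=\mathbb E[u\mid\Omega]$. For each predecessor $y$,
$$\bar u_y^2\le\mathbb P(y\in A_*\mid\Omega)\,\mathbb E[u_y^2\mid\Omega]\le2\omega_x\,\mathbb E[u_y^2\mid\Omega].$$
By convexity, the left side of (11) at $\bar u$ is then at most $2\mathbb E[V_x\mid\Omega]<\kappa$, a contradiction.

For $y,y'\in A_0$ define
$$\tilde\Xi(y,y')=\frac{\Xi(y,y')}{\max(\omega_y,\omega_{y'})}=\int_0^\infty\Xi(y,y')\,\mathbf 1_{\omega_y\le s}\,\mathbf 1_{\omega_{y'}\le s}\,\frac{ds}{s^2}.$$
This matrix is positive. It dominates $\Xi/\omega_x$ on vectors supported on $x$ and its predecessors.

Let $H$ be the restriction to $A_*$ of $I+\tilde\Xi+\Gamma_\rho+\sum_{y\in A_*}\Gamma_{\nu_y}$. Its Cholesky pivot at $x$ is the minimum of $r^\top Hr$ over the same $u$ as in $V_x$, so it is at least $1+V_x$. With $W=\sum_x\omega_x$, the claim gives
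$$\mathbb E\log\det H\ge\tfrac12W\log(1+\kappa/2)\ge3W.$$

On the other hand, subadditivity and Lemma 13(a) give
$$\log\det H\le\log\det(I+\tilde\Xi_{A_*})+|\rho|+2|A_*|.$$
We have $\mathbb E|A_*|=W$ and $\mathbb E\operatorname{tr}\tilde\Xi_{A_*}\le\operatorname{tr}\Xi$. This proves the first assertion.

If all weights equal $\omega$, then
$$\log\det(I+\tilde\Xi_{A_*})=\log\det\big(I+\Xi^{1/2}\operatorname{diag}(\mathbf 1_{A_*}/\omega)\,\Xi^{1/2}\big).$$
By concavity, its expectation is at most $\log\det(I+\Xi)$. ∎

#### 6.1.2 Proof of Lemma 8

For a subprobability $q$ on $A$ and $m>0$, define the matrix norm
$$N_{q,m}(R)=\|R\|+\max_f|Rf|_\infty+\max_f\Big(m\sum_xq(x)(Rf)(x)^2\Big)^{1/2}.$$

*1. One scale.* We show that some matrix $U$ satisfies
$$\|U\|_{HS}^2/m+N_{q,m}(I-U)\le C.\tag{12}$$

Fix a positive matrix $\Lambda$ of trace one and a probability $\nu$ on $\mathcal F$. Take $(\Xi,\rho)=(m\Lambda,m\nu)$. Let $b_x$ be the minimum of $|u|^2+r^\top\Xi r$ under the last two constraints of (10). The choice $u=e_x$ shows that $b_x\le1$. Lemma 14 applies to $\{x:b_x>0\}$, ordered by the weights $\omega_x=b_x/(2\kappa)$. It gives $\sum_xb_x\le4\kappa m$.

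Let $U$ have the minimizers as its rows, and put $R=I-U$. Then $U$ belongs to the compact convex set
$$\mathcal U=\Big\{U:\ \|U\|_{HS}^2\le4\kappa m,\ \max_f|(I-U)f|_\infty^2\le\kappa\Big\},$$
and
$$\operatorname{tr}(R\Lambda R^\top)+m\int\sum_xq(x)(Rf)(x)^2\,d\nu(f)\le5\kappa.$$
By the minimax theorem, one $U\in\mathcal U$ satisfies this for all $(\Lambda,\nu)$. This proves (12).

*2. A family of chains.* Let $J=\max(1,\lceil\log_2|A|\rceil)$ and $m_j=2^{-j}|A|$. Let $\pi=(\pi_{kl})_{0\le k\le l\le J}$ be any family of subprobabilities on $A$. Put
$$q_j=c_1\sum_{k\le l}2^{-(|j-k|+|j-l|)/4}\,\pi_{kl},$$
where the absolute constant $c_1$ makes every $q_j$ a subprobability. Write $N_j=N_{q_j,m_j}$. For $k\le l$ we have $q_l\le2^{(l-k)/2}q_k$, hence $m_lq_l\le m_kq_k$ and $N_l\le N_k$.

Set $U_0=I$ and $U_J=0$. For $0<j<J$, let $U_j$ minimize $\|U\|_{HS}^2/m_j+N_j(I-U)$. By strict convexity and coercivity, the minimizer is unique and continuous in $\pi$. With $R_j=I-U_j$, we have
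$$\|U_j\|_{HS}^2\le Cm_j,\qquad N_j(R_j)\le C,\qquad0\le j\le J.\tag{13}$$
This follows from (12) for $0<j<J$, and is immediate at the two ends.

Let $u_{j,x}$ be row $x$ of $U_j$. For $k\le l$ put
$$w_{kl}(x)=|u_{l,x}|^2+|U_lu_{k,x}|^2+|\langle u_{k,x},u_{l,x}\rangle|.$$
We claim that, whatever $\pi$,
$$\sum_xw_{kl}(x)\le C_1m_l.\tag{14}$$
The first two terms sum to $\|U_l\|_{HS}^2+\|U_lU_k^\top\|_{HS}^2\le Cm_l$. The third needs an argument only when $k<l<J$.

In that case, let $O$ be the diagonal $\pm1$ matrix of the signs of $\langle u_{l,x},u_{k,x}-u_{l,x}\rangle$. Compare the minimizer $U_l$ with $U_l-tO(U_k-U_l)$ and let $t\downarrow0$. Since $N_l(OR)=N_l(R)$, we get
$$\frac2{m_l}\sum_x|\langle u_{l,x},u_{k,x}-u_{l,x}\rangle|\le N_l(R_l)+N_l(R_k)\le C.$$
Together with (13), this proves (14).

*3. The fixed point.* By (14), the map $\pi\mapsto(w_{kl}/(C_1m_l))_{k\le l}$ sends the families of subprobabilities continuously into themselves. Choose $\pi$ to be a fixed point, by Brouwer's theorem. Then (13) and the definition of $q_j$ give, for all $j$, $k\le l$ and $f$,
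$$\sum_xw_{kl}(x)(R_jf)(x)^2\le C\,2^{j-l}\,2^{(|j-k|+|j-l|)/4}.\tag{15}$$

*4. Almost orthogonality.* Let $a_k=(U_k-U_{k+1})f=(R_{k+1}-R_k)f$, so that $|a_k|_\infty\le C$. Fix $i\in\{0,1\}$ and put $T_k=\operatorname{diag}(a_k)U_{k+i}$. For $k\le l<J$, let $h=l-k$ and $w=w_{k+i,\,l+i}$. By (15),
$$\sum_xw\,a_k^2\le C2^{-3h/4},\qquad\sum_xw\,a_l^2\le C2^{h/4}.$$
The three terms of $w$ give, in turn,
$$\|T_k^\top T_l\|\le C\|\operatorname{diag}(a_k)U_{l+i}\|_{HS}\le C2^{-3h/8},$$
$$\|T_kT_l^\top\|\le C\|\operatorname{diag}(a_k)U_{k+i}U_{l+i}^\top\|_{HS}\le C2^{-3h/8},$$
$$|\operatorname{tr}(T_kT_l^\top)|\le\sum_xw\,|a_ka_l|\le C2^{-h/4}.$$
By (T3), the first two bounds give $\|\sum_kT_k\|\le C$. The last gives $\|\sum_kT_k\|_{HS}^2\le CJ$. The matrix $T(f)$ is the average of these sums over $i\in\{0,1\}$. ∎

#### 6.1.3 Proof of Lemma 9

*1. A set predicted by its complement.* Let $m=|A|$. We first find $B_1$ with $|B_1|\ge m/22$ that satisfies (a). If $m\le10$, take $B_1=A$.

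Otherwise apply Lemma 13(b) with $s=m$, and put $H=(I+K)^{-1/2}$. Then $\|H\|\le1$ and $|Hf|\le2$. The inequality between arithmetic and geometric means gives $\|H\|_{HS}^2\ge m/e$.

By (T5), some set $B_1$ of at least $\lfloor m/(4e)\rfloor\ge m/22$ columns of $H$ has a left inverse $H^+$ of norm at most $2\sqrt e<4$. In block form, $H^+H=(I,-P)$. Hence $\|P\|\le4$ and
$$|f_{B_1}-Pf_{A\setminus B_1}|=|H^+Hf|\le8.$$

Property (a) passes to any subset of $B_1$, by deleting rows of $P$ and adding zero columns. It remains to find $B\subset B_1$ that satisfies (b) and has $|B|\ge|B_1|/2$. From now on we rename $B_1$ as $A$, and $m$ is its cardinality.

*2. Pruning.* By Lemma 13(b), there are positive matrices $K_j$ such that $M_j=I+K_j$ satisfies
$$\log\det M_j\le m\ell_j^{-6/5},\qquad f^\top M_j^{-1}f\le4\ell_j^{6/5}.\tag{16}$$
For $B\subset A$ and a positive $A\times A$ matrix $\Theta$, let $\operatorname{Bad}_j(B,\Theta)$ be the set of $x\in B$ that no vector supported on $B$ represents at level $1/\ell_j$, relative to
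$$\Xi=K_j+M_j^{1/2}\Theta M_j^{1/2},\qquad\rho=0.$$
Start from $B=A$. Whenever some $j$ and $\Theta$ satisfy $|\operatorname{Bad}_j(B,\Theta)|>2\ell_j\log\det(I+\Theta)$, delete that set from $B$. Each deleted set is nonempty, so the procedure stops.

Fix $j$. Let $A_0$ be the union of the sets deleted with index $j$, and let $\Theta_*$ be the sum of the corresponding matrices. Order $A_0$ so that points deleted later come first. The predecessors of $x$ were still in $B$ when $x$ was deleted. Increasing $\Theta$ only makes (10) harder to satisfy. So Lemma 14 applies with equal weights $1/\ell_j$ and $\Xi=K_j+M_j^{1/2}\Theta_*M_j^{1/2}$. With subadditivity, it gives
$$\frac{|A_0|}{\ell_j}\le\log\det M_j+\log\det(I+\Theta_*)\le m\ell_j^{-6/5}+\frac{|A_0|}{2\ell_j}.$$
The total number of deleted points is therefore at most $2m\sum_j\ell_j^{-1/5}\le m/2$. The final set $B$ satisfies
$$|\operatorname{Bad}_j(B,\Theta)|\le2\ell_j\log\det(I+\Theta)\qquad\text{for all }j\text{ and }\Theta.\tag{17}$$

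*3. The matrices.* Fix $j$ and drop it from the notation. Let $\mathcal U$ be the set of $B\times B$ matrices whose row $u_x$ represents $x$ at level $1/\ell$ relative to $(K,0)$, for each $x\in B$. This set is compact and convex. It is nonempty by (17) with $\Theta=0$.

For $U\in\mathcal U$, let $R$ be the $B\times A$ matrix with rows $r_x=e_x-u_x$. It suffices to find $U\in\mathcal U$ with
$$\|RM^{1/2}\|\le C.\tag{18}$$
Indeed, (18) gives $\|U\|\le C$, and with (16) it gives $|Rf|^2\le C\ell^{6/5}$. The bounds on the rows and on $|Rf|_\infty$ are part of (10).

Let $\Lambda$ be positive with trace one and eigenvalues $\lambda_i$. For $t>0$ put $\Theta_t=(\Lambda/t-I)_+$, and let $t_x=\inf\{t>0:x\notin\operatorname{Bad}(B,\Theta_t)\}$. By (17),
$$\sum_{x\in B}t_x\le2\ell\int_0^\infty\sum_i\log_+(\lambda_i/t)\,dt=2\ell.$$
We can therefore choose $\tau_x>0$ with $\sum_x\tau_x\le3\ell$ and $x\notin\operatorname{Bad}(B,\Theta_{\tau_x})$. Let $u_x$ be a corresponding representing vector. These vectors are the rows of a matrix in $\mathcal U$.

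Write $M^{1/2}r_x=e_x+y_x$, where $y_x=(M^{1/2}-I)r_x-u_x$. Since $(M^{1/2}-I)^2\preceq K$, (10) gives $|y_x|^2\le2\kappa/\ell$. Now decompose $\Lambda=\tau_x\Theta_{\tau_x}+\min(\Lambda,\tau_x)$, in the sense of functional calculus. Using (10) again,
$$r_x^\top M^{1/2}\Lambda M^{1/2}r_x\le\frac{\kappa\tau_x}\ell+2\Lambda_{xx}+2\tau_x|y_x|^2\le2\Lambda_{xx}+\frac{5\kappa\tau_x}\ell .$$
Summing over $x$ gives $\operatorname{tr}(RM^{1/2}\Lambda M^{1/2}R^\top)\le2+15\kappa$. By the minimax theorem, one $U\in\mathcal U$ satisfies this for every $\Lambda$. This is (18). ∎

### 6.2 Complements on the assumption: proof of Lemma 1

(a) This bound is due to Matoušek [20]. Let $D=\max_aD_k(\mathcal F_a)$. Split an evaluation matrix $H$ of order $l\le k$ into blocks $H_a$, where $H_a$ has $l_a$ rows from $\mathcal F_a$. Fischer's inequality and the Cauchy–Binet formula give
$$(\det H)^2\le\prod_a\det(H_aH_a^\top)\le D^{2l}\prod_a\binom l{l_a}\le D^{2l}\prod_a\Big(\frac{el}{l_a}\Big)^{l_a}\le(ed)^lD^{2l}.$$

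(b) We use the determinant inequality of de Siqueira Pedra and Salmhofer [22]. For Euclidean vectors $\theta_i,v_j$ and real numbers $t_i,s_j$,
$$\big|\det\big(\langle\theta_i,v_j\rangle\mathbf 1_{s_j\le t_i}\big)_{i,j\le l}\big|\le\prod_{i\le l}|\theta_i|\,|v_i|.\tag{19}$$
To recall its proof, start from the unit of the exterior algebra. Apply the exterior products by $v_j$ and the contractions by $\theta_i$ in increasing order of $s_j$ and $t_i$, with products first in case of ties. The result is the determinant up to sign, and each operator has norm at most the length of its vector.

Given $l\le k$ points of $\mathbb R^d$, rank them along each of the first $d-1$ coordinates. An initial segment of ranks is a disjoint union of at most $1+\log_2k$ dyadic intervals of length at most $k$. Each rank lies in at most $1+\log_2k$ such intervals. Taking products of intervals, we can write
$$\mathbf 1_{x_j\le t_i}=\langle\theta_i,v_j\rangle\,\mathbf 1_{x_j^d\le t_i^d},\qquad|\theta_i|^2,\ |v_j|^2\le(1+\log_2k)^{d-1}.$$
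Then (19) gives the result.

(c) By multilinearity, a determinant of order $l$ of differences is a signed sum of $2^l$ evaluation determinants of $\mathcal F$. ∎

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[2] J. Beck. Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* 70, 1985.

[3] J. Bourgain, L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57, 1987.

[4] P. Berthet, J.-C. Fort, T. Klein. A central limit theorem for Wasserstein type distances between two different laws. arXiv:1710.09763.

[5] P. Berthet, D. M. Mason. Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.* 51, 2006.

[6] G. Bohus. On the discrepancy of 3 permutations. *Random Structures Algorithms* 1, 1990.

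[7] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178, 2020.

[8] I. S. Borisov. An approximation of empirical fields. In *Nonparametric Statistical Inference*, Colloq. Math. Soc. János Bolyai 32, 1982.

[9] N. Castelle, F. Laurent-Bonvalot. Strong approximations of bivariate uniform empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* 34, 1998.

[10] M. D. Cattaneo, R. P. Masini, W. G. Underwood. Higher-order Yurinskii coupling. arXiv:2611.41795.

[11] M. D. Cattaneo, R. R. Yu. Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

[12] S. Chatterjee. A new approach to strong embeddings. *Probab. Theory Related Fields* 152, 2012.

[13] M. Csörgő, P. Révész. *Strong Approximations in Probability and Statistics*. Academic Press, 1981.

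[14] H. Jiang, V. Reis. A tighter relation between hereditary discrepancy and determinant lower bound. *Symposium on Simplicity in Algorithms*, 2022.

[15] J. Kiefer. Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference*, Cambridge University Press, 1970.

[16] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.

[17] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.

[18] M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25, 2015.

[19] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.

[20] J. Matoušek. The determinant bound for discrepancy is almost tight. *Proc. Amer. Math. Soc.* 141, 2013.

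[21] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

[22] W. de Siqueira Pedra, M. Salmhofer. Determinant bounds and the Matsubara UV problem of many-fermion systems. *Comm. Math. Phys.* 282, 2008.

[23] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[24] E. Rio. Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* 98, 1994.

[25] Y. Ruan. Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.

[26] D. A. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190, 2012.

[27] G. Tusnády. A remark on the approximation of the sample DF in the multidimensional case. *Period. Math. Hungar.* 8, 1977.
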